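# The price of unknown error variance in oracle inequalities for sparse high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression with unknown error variance and an arbitrary mean, under expected in-sample prediction loss. For $n\ge3$ and every prior $\pi$, we construct an estimator that does not use the variance. Its prediction risk is at most $\exp\{2\mathcal K(\rho,\pi)/(n-2)\}$ times the average risk under any distribution $\rho$, plus $2\sigma^2/n$. For sparse regression with any design, the corresponding factor is $\exp\{(2+\eta)s\log(d/s)/n\}$ for any fixed $\eta>0$, when $d/s\to\infty$ and $s\log(d/s)=O(n)$. The constant 2 cannot be lowered in either bound.

We then determine when a sharp oracle inequality, with leading constant one and remainder of order $\sigma^2\{1+s\log(ed/s)\}$, can hold for all sparsities $0\le s\le\bar s$. It can for every design if $\bar s\log(ed/\bar s)=O(\sqrt n)$. Otherwise, on designs with bounded sparse condition number, no estimator and no posterior satisfies it. Our estimators come from weighted isoperimetric inequalities by convex duality. No efficient algorithm is claimed.

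## 1 Introduction

Consider the regression model
$$
Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,
$$
where $X_i\in\mathbb R^d$ and the $\xi_i$ are independent standard normal variables, independent of the covariates. We compare estimators with sparse linear functions $x^\top\theta$, without assuming that $f$ is one of them. Write $X$ for the design matrix and $\mu=(f(X_i))_{i\le n}$. Risks are conditional on $X$, so the design may be fixed or random.

When $\sigma$ is known, there are estimators satisfying
$$
\mathbb E\|\hat\mu-\mu\|^2\le\min_\theta\big\{\|X\theta-\mu\|^2+C\sigma^2\psi(\|\theta\|_0)\big\},\qquad \psi(s)=1+s\log(ed/s). \tag{1.1}
$$
Such an inequality is called *sharp*, because the approximation error has coefficient one. Exponential weights achieve it for every design [14, 17], and Slope satisfies a sharp inequality under a restricted eigenvalue condition [4]. The general form of the first result is the PAC-Bayesian bound of Dalalyan and Tsybakov [7]: for every prior $\pi$,
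$$
\mathbb E\|\hat\mu-\mu\|^2\le\inf_\rho\Big\{\int\|z-\mu\|^2\rho(\mathrm dz)+4\sigma^2\mathcal K(\rho,\pi)\Big\}. \tag{1.2}
$$
These procedures are tuned with $\sigma$.

Less is known when the variance is unknown. Baraud, Giraud and Huet [2] obtain oracle inequalities with a leading constant larger than one. Giraud [12] brings this constant close to one when all models lie in a common proper subspace, which fails if $X$ has rank $n$. Sharp inequalities are available given a suitable preliminary variance estimator [3], or when the size of the signal enters the remainder or the tuning [11, 20]. For a correctly specified model, square-root Slope attains the minimax rate under a restricted eigenvalue condition [8]. Verzelen [23] showed that adapting to both sparsity and variance costs a factor $\exp\{Cs\log(d/s)/n\}$ in ultra-high dimension, with an unspecified constant $C$.

Mai [15] studies regular and fractional posteriors under unknown sparsity, unknown variance and misspecification together. That paper asks for a sharp oracle inequality comparable to those of [4]. We determine when such an inequality exists for the in-sample loss used in [4], and what replaces it when it does not. Let $R(\hat\mu)=\sigma^2+n^{-1}\mathbb E\|\hat\mu-\mu\|^2$ denote the prediction risk.

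* **A PAC-Bayesian bound without the variance.** For $n\ge3$ and every prior there is an estimator with
$$
R(\hat\mu)\le\inf_\rho\ e^{2\mathcal K(\rho,\pi)/(n-2)}\int R\,\mathrm d\rho+\frac{2\sigma^2}{n}\qquad\text{for all }\mu,\sigma .
$$
* **The optimal factor in sparse regression.** Fix $\eta>0$. For every design, one estimator comes within a factor $\exp\{(2+\eta)s\log(d/s)/n\}$ of the best $s$-sparse prediction risk, for large $n$, whenever $d/s\to\infty$ and $s\log(d/s)=O(n)$. Gaussian designs show that 2 is the best constant.
* **A threshold for sharp inequalities.** Inequality (1.1) can be achieved over a range $s_1\le s\le s_2$, with bounded $C$, if $\psi(s_2)^2=O(n\psi(s_1))$. For designs with bounded sparse condition number, this condition is also necessary.

The construction does not substitute an estimate of $\sigma$ into a known-variance method. In Stein's risk formula [18], the variance matters for comparing estimators only because it multiplies their degrees of freedom. We show that the fit of every model, inflated by a factor reflecting its complexity, can be matched by a single estimator with *at most one degree of freedom*. By the continuous max-flow min-cut principle [19], its existence reduces to a weighted isoperimetric inequality.

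Section 2 describes the model and the estimators. Section 3 contains the oracle inequalities and Section 4 the lower bounds. Section 5 concludes, and all proofs are in Appendix A.

## 2 Model and method

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\theta\|_0$ for the number of nonzero entries, and $\|X\|_F$ for the Frobenius norm. The Kullback–Leibler divergence is $\mathcal K$, and $\psi(0)=1$. The volume of a set $E$ is $|E|$, the volume of the unit ball is $\omega_n$, and $\mathcal H$ is $(n-1)$-dimensional Hausdorff measure.

Let $\mathcal Q$ be the set of nonnegative, smooth, compactly supported functions on $\mathbb R^n$. For a locally bounded vector field $T$, the statement $\operatorname{div}T\ge h$ means
$$
-\int\langle T,\nabla q\rangle\ge h\int q\qquad\text{for all }q\in\mathcal Q .
$$

### 2.1 Model

Given $X$, we observe $Y=\mu+\sigma\xi$ with $\xi\sim\mathcal N(0,I_n)$. Both $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown and unrestricted. An estimator is a Borel map $\hat\mu:\mathbb R^n\to\mathbb R^n$, which may depend on $X$. It need not be sparse.

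The risk $R(\hat\mu)$ is the mean squared error in predicting new responses at the observed covariates. For a fixed vector $z$,
$$
R(z)=\sigma^2+n^{-1}\|z-\mu\|^2=n^{-1}\mathbb E\|Y-z\|^2 .
$$
The approximation error at sparsity $s$ is $A_s(\mu)=\min_{\|\theta\|_0\le s}\|X\theta-\mu\|^2$.

### 2.2 The estimators

Let $b\ge0$ be a Borel function on $\mathbb R^n$ of at most linear growth, and let $h>0$. Define
$$
\mathcal T(b,h)=\{T:\mathbb R^n\to\mathbb R^n\ :\ \|T\|\le b\ \text{a.e.},\ \operatorname{div}T\ge h\}.
$$
For $T\in\mathcal T(b,h)$ and $\lambda\in[0,1]$, put
$$
\hat\mu_\lambda=Y-(1-\lambda)T(Y). \tag{2.1}
$$
Thus $\hat\mu_0$ has residual norm at most $b(Y)$ and at most $n-h$ degrees of freedom, and $\hat\mu_\lambda=(1-\lambda)\hat\mu_0+\lambda Y$.

Our bounds hold for every $T\in\mathcal T(b,h)$. This set is closed and convex in $L^2$ of the standard Gaussian measure, so its element of smallest norm is a canonical choice. The main task is to show that the set is nonempty.

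### 2.3 Prior specification

The prior enters through $b$, in one of two ways.

For a probability distribution $\pi$ on $\mathbb R^n$, $n\ge3$, let
$$
m_\pi(y)=\int\|y-z\|^{2-n}\pi(\mathrm dz),\qquad b_\pi=m_\pi^{-1/(n-2)}. \tag{2.2}
$$
Up to a constant, $m_\pi$ is the marginal likelihood under the prior $\pi$ on the mean and the flat prior on $\sigma^2$. Superharmonic functions of this kind also underlie the known-variance shrinkage estimators of Stein [18] and George [10].

For linear subspaces $V_1,\dots,V_M$ with $\dim V_j\le k_j$, take weights $\pi_j>0$ with $\sum_j\pi_j\le1$. Fix $\delta\in(0,1]$ and let
$$
\Delta_j=(1+\delta)\Big\{\log\frac1{\pi_j}+(k_j+1)\Big(10+\log\frac1\delta\Big)\Big\},\qquad
b_V(y)=\min_j e^{\Delta_j/n}\operatorname{dist}(y,V_j). \tag{2.3}
$$
No prior is placed on the coefficients within a subspace, so their size will not appear in the bounds.

## 3 Oracle inequalities

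### 3.1 Result for a general prior

**Theorem 3.1.** *Let $n\ge3$ and let $\pi$ be any probability distribution on $\mathbb R^n$. Then $\mathcal T(b_\pi,n-1)$ is nonempty. The resulting estimator satisfies, for all $\mu$ and $\sigma$,*
$$
R(\hat\mu_0)\le\inf_\rho\ \exp\Big(\frac{2\mathcal K(\rho,\pi)}{n-2}\Big)\int R(z)\,\rho(\mathrm dz)+\frac{2\sigma^2}{n}. \tag{3.1}
$$

**Remark 1.** Write $A=\int\|z-\mu\|^2\rho(\mathrm dz)$. If $\mathcal K(\rho,\pi)=o(n)$, then (3.1) gives
$$
\mathbb E\|\hat\mu_0-\mu\|^2\le A+(2+o(1))\Big(\sigma^2+\frac An\Big)\mathcal K(\rho,\pi)+2\sigma^2 .
$$
Compared with (1.2), the estimator no longer uses $\sigma$, and the factor 4 has become 2. The new term is $2A\mathcal K(\rho,\pi)/n$. Section 4 shows that a term of this kind is in general unavoidable.

The theorem applies to the scaled Student prior used in [7, 15], without truncating the parameter space.

**Corollary 3.1.** *Let $n\ge3$ and $\tau>0$. Let $\pi$ be the law of $X\theta$ when $\theta$ has density proportional to $\prod_j(\tau^2+\theta_j^2)^{-2}$. For all $\mu$, $\sigma$ and $\theta$ with $s=\|\theta\|_0\ge1$,*
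$$
R(\hat\mu_0)\le\Big(1+\frac{\|\theta\|_1}{s\tau}\Big)^{8s/(n-2)}\Big\{R(X\theta)+\frac{\tau^2\|X\|_F^2}{n}\Big\}+\frac{2\sigma^2}{n}.
$$

### 3.2 Result for sparse regression

To remove the dependence on $\|\theta\|_1$, we use (2.3).

**Assumption 1.** For every $j$, $\ k_j+1\le\delta n/16$ and $\Delta_j\le n\log(\delta n/16)$.

This assumption limits only the size of the models. It allows complexities larger than $n$.

**Theorem 3.2.** *Under Assumption 1, $\mathcal T(b_V,n)$ is nonempty. For all $\lambda\in[0,1]$, $\mu$, $\sigma$ and $j$,*
$$
\mathbb E\|\hat\mu_\lambda-\mu\|^2\le(1-\lambda)^2\Big\{e^{2\Delta_j/n}\operatorname{dist}(\mu,V_j)^2+n\sigma^2\big(e^{2\Delta_j/n}-1\big)\Big\}+\lambda^2n\sigma^2. \tag{3.2}
$$

In sparse regression, give the span of each set of $s$ columns the weight $e^{-s-1}/\binom ds$. Its complexity is then
$$
\Delta(s)=(1+\delta)\Big\{\log\binom ds+(s+1)\Big(11+\log\frac1\delta\Big)\Big\}.
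$$

**Corollary 3.2.** *Let $X$ be any design. Let $\bar s\le d$ and $\bar\Delta=\max_{s\le\bar s}\Delta(s)$ satisfy $\bar s+1\le\delta n/16$ and $\bar\Delta\le n\log(\delta n/16)$. Then, for all $\mu$ and $\sigma$,*
$$
R(\hat\mu_0)\le\min_{\|\theta\|_0\le\bar s}\ e^{2\Delta(\|\theta\|_0)/n}\,R(X\theta). \tag{3.3}
$$
*With $\lambda=1-e^{-\bar\Delta/n}$, we have the sharp inequality*
$$
\mathbb E\|\hat\mu_\lambda-\mu\|^2\le\min_{s\le\bar s}\big\{A_s(\mu)+2\sigma^2\Delta(s)\big\}+n\sigma^2\big(1-e^{-\bar\Delta/n}\big)^2. \tag{3.4}
$$

**Remark 2.** In (3.3) we can take the largest permitted $\bar s$. For fixed $\delta$ and large $n$, this covers every $s\ge1$ with $d/s\to\infty$ and $s\log(d/s)=O(n)$. For such $s$,
$$
\Delta(s)=(1+\delta+o(1))\,s\log(d/s).
$$
Up to the factor $1+\delta$, the term $2\sigma^2\Delta(s)$ in (3.4) is therefore the asymptotic minimax risk for an orthogonal design with known variance and sparsity [9]. The last term of (3.4) is at most $\sigma^2\bar\Delta^2/n$. It is the price of keeping the leading constant equal to one.

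## 4 Lower bounds

### 4.1 A constraint on every estimator

Consider the two requirements
$$
\mathbb E_{0,\sigma}\|\hat\mu\|^2\le\lambda^2n\sigma^2, \tag{4.1}
$$
$$
\mathbb E_{\mu,\sigma}\|\hat\mu-\mu\|^2\le L\,A_s(\mu)+r\sigma^2\qquad\text{for all }\mu, \tag{4.2}
$$
where $\lambda\in[0,1]$ and $L,r\in[0,\infty)$. An adaptive oracle inequality implies requirements of both kinds. They are linked by $D_s(X)=\mathbb E A_s(\xi)$, the error made in approximating pure noise with $s$ columns.

**Theorem 4.1.** *Let $X$ be any design. If an estimator satisfies (4.1) at $\sigma=\sigma_1$ and (4.2) at $\sigma=\sigma_2<\sigma_1$, then*
$$
(1-\lambda)^2n\le L\,D_s(X)+\frac{r\sigma_2^2}{\sigma_1^2-\sigma_2^2}.
$$
*If both requirements hold for every $\sigma$, then $(1-\lambda)^2n\le L\,D_s(X)$.*

**Remark 3.** By Jensen's inequality, the posterior average of $\|X\theta-\mu\|^2$ is at least the loss of the posterior mean. The lower bounds of this section therefore apply to every regular or fractional posterior, under any prior that does not depend on the true $(\mu,\sigma)$.

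### 4.2 When a sharp inequality exists

For $0\le s_1\le s_2\le d$, let $C^*(X;s_1,s_2)$ be the infimum of the constants $C$ for which some estimator satisfies
$$
\mathbb E\|\hat\mu-\mu\|^2\le A_s(\mu)+C\sigma^2\psi(s)\qquad\text{for all }\mu,\ \sigma\text{ and }s_1\le s\le s_2 .
$$

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ with the following properties. For every design,*
$$
C^*(X;s_1,s_2)\le c_1\Big(1+\frac{\psi(s_2)^2}{n\,\psi(s_1)}\Big).
$$
*If $s_2\ge1$ and $\phi_-\|\theta\|^2\le\|X\theta\|^2\le\phi_+\|\theta\|^2$ whenever $\|\theta\|_0\le2s_2$, with $\phi_->0$, then*
$$
C^*(X;s_1,s_2)\ge c_2\Big(\frac{\phi_-}{\phi_+}\Big)^2\frac{\psi(s_2)^2}{n\,\psi(s_1)}.
$$

When the sparse condition number $\phi_+/\phi_-$ is bounded, a sharp inequality over $0\le s\le\bar s$ is thus possible if and only if $\bar s\log(ed/\bar s)=O(\sqrt n)$. This includes orthogonal designs.

**Remark 4.** The obstruction disappears if the variance is known [17], if the sparsity is known, or if a larger leading constant is accepted, as in (3.3). It does not rely on vanishing noise. The first assertion of Theorem 4.1 already produces it from two noise levels whose ratio depends only on $C$ and $\phi_+/\phi_-$.

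### 4.3 Exact constants for Gaussian designs

**Theorem 4.3.** *Let $X$ have independent $\mathcal N(0,1)$ entries. Let $n\to\infty$ with $1\le s\le n$, put $\kappa_n=s\log(d/s)/n$, and fix $\eta\in(0,1)$. Each of the following statements holds with probability tending to one over the design.*

*(a) Suppose that $d/s\to\infty$, $\log d=o(n)$ and $\kappa_n=O(1)$. Every estimator satisfying (4.1) and (4.2) for all $\sigma$ has*
$$
L\ge(1-\lambda)^2e^{(2-\eta)\kappa_n}.
$$

*(b) Suppose that $\log d/\log n\to\infty$ and $\kappa_n\to\kappa\in(0,\infty)$. Fix $a\ge0$ and a positive sequence $\lambda_n\to0$. For every estimator satisfying (4.1) with $\lambda=\lambda_n$ for all $\sigma$, there is a mean $\mu$ such that, at $\sigma=1$,*
$$
A_s(\mu)\le(1+\eta)an\qquad\text{and}\qquad R(\hat\mu)\ge e^{2\kappa}(1+a)-\eta .
$$

**Remark 5.** In the setting of (a), suppose also that $s\log(d/s)/\sqrt n\to\infty$. An estimator whose total risk at $\mu=0$ is $O(\sigma^2)$ must then have leading constant at least $e^{(2-o(1))\kappa_n}$, matching (3.3). An estimator with leading constant one must have
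$$
\sup_\sigma\ \sigma^{-2}\,\mathbb E_{0,\sigma}\|\hat\mu\|^2\ge(1-o(1))\,n\,(1-e^{-\kappa_n})^2 .
$$
This matches the last term of (3.4) as $\delta\downarrow0$.

**Remark 6.** Part (b) shows that, in its regime, the factor in (3.3) is asymptotically attained at every level of misspecification. For $a=0$, the smallest worst-case value of $n^{-1}\sigma^{-2}\mathbb E\|\hat\mu-\mu\|^2$ over $s$-sparse means, among estimators consistent at zero uniformly in scale, tends to $e^{2\kappa}-1$. This identifies the constant in the phenomenon found in [23].

The proof for $a=0$ uses only $e^{(\kappa+o(1))n}$ means. A prior with half its mass at zero and half spread over these means shows that the constant 2 in (3.1) is also optimal.

## 5 Conclusion

With unknown variance, the additive complexity term of a PAC-Bayesian bound can be replaced by a factor multiplying the prediction risk, and the best constant in its exponent is 2. In sparse regression with a well-conditioned design, leading constant one is compatible with full adaptation exactly up to complexity of order $\sqrt n$.

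Our results concern Gaussian noise and expected in-sample loss. They do not cover prediction at new covariates, which is the loss used in [15]. The estimators solve an infinite-dimensional convex problem and are not claimed to be posterior means. Explicit estimators with the same constants, and corresponding bounds in probability, remain open.

## Appendix A. Proofs

The upper bounds rest on inequalities of the form
$$
h\int q\le\int b\,\|\nabla q\|\qquad\text{for all }q\in\mathcal Q. \tag{A.1}
$$
Lemma 1 turns (A.1) into a risk bound. Lemmas 2 and 4 establish it for our two choices of $b$.

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Lemmas 1 and 2, with $h=n-1$, show that $\mathcal T(b_\pi,n-1)$ is nonempty and that
$$
R(\hat\mu_0)\le n^{-1}\mathbb E\,b_\pi(Y)^2+2\sigma^2/n .
$$
Let $\rho$ have finite second moment and $\mathcal K(\rho,\pi)<\infty$. A change of measure and two applications of Jensen's inequality give
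$$
\begin{aligned}
\log m_\pi(y)&\ge-\mathcal K(\rho,\pi)-\frac{n-2}2\int\log\|y-z\|^2\rho(\mathrm dz)\\
&\ge-\mathcal K(\rho,\pi)-\frac{n-2}2\log\int\|y-z\|^2\rho(\mathrm dz).
\end{aligned}
$$
Hence $b_\pi(y)^2\le e^{2\mathcal K(\rho,\pi)/(n-2)}\int\|y-z\|^2\rho(\mathrm dz)$. Taking expectations proves (3.1). ∎

**Proof of Corollary 3.1.** Following [7], translate the Student prior by $\theta$, and let $\rho$ be its image under $X$. The coordinates of the prior are independent and centred, with variance $\tau^2$. Therefore $\int R\,\mathrm d\rho=R(X\theta)+\tau^2\|X\|_F^2/n$.

Since $\tau^2+(x+a)^2\le(1+|a|/\tau)^2(\tau^2+x^2)$, data processing and concavity give
$$
\mathcal K(\rho,\pi)\le4\sum_j\log(1+|\theta_j|/\tau)\le4s\log\{1+\|\theta\|_1/(s\tau)\}.
$$
Apply Theorem 3.1. ∎

**Proof of Theorem 3.2.** We first prove (A.1) for $b_V$ with $h=n$. Enlarging a subspace decreases $b_V$, so for this step we may assume $\dim V_j=k_j$.

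Put $\varepsilon=\delta/16$ and $K_j=e^{\Delta_j/n}$. By Assumption 1, $1\le K_j\le\varepsilon n$ and $(n-k_j-1)/(1+\varepsilon)\ge(1-2\varepsilon)n$. The inequality $K-1\le K\log K$ gives $e^{6K_j}\le e^6K_j^{6\varepsilon n}$. The $j$th term in condition (A.6) of Lemma 4 is thus at most
$$
(48/\delta)^{k_j+1}\,e^{6}\,e^{-(1-\delta/2)\Delta_j}\le\pi_j,
$$
because $(1-\delta/2)(1+\delta)\ge1$ and $6+\log48<10$. So Lemma 4 applies.

Lemma 1 now gives
$$
\mathbb E\|\hat\mu_\lambda-\mu\|^2\le(1-\lambda)^2\{\mathbb E\,b_V(Y)^2-n\sigma^2\}+\lambda^2n\sigma^2 .
$$
Finally, $\mathbb E\,b_V(Y)^2\le K_j^2\{\operatorname{dist}(\mu,V_j)^2+n\sigma^2\}$ for every $j$. ∎

**Proof of Corollary 3.2.** Taking $\lambda=0$ in (3.2) gives (3.3). For the second choice of $\lambda$, we have $(1-\lambda)^2\le e^{-2\Delta(s)/n}$ for all $s\le\bar s$. The first term of (3.2) is then at most
$$
A_s(\mu)+n\sigma^2(1-e^{-2\Delta(s)/n})\le A_s(\mu)+2\sigma^2\Delta(s).\qquad∎
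$$

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** Put $\gamma=1-\sigma_2^2/\sigma_1^2$. Draw $\mu\sim\mathcal N(0,\gamma\sigma_1^2I_n)$ and let $Y=\mu+\sigma_2\xi$. Then $Y\sim\mathcal N(0,\sigma_1^2I_n)$ and $\mathbb E[\mu\mid Y]=\gamma Y$. Consequently,
$$
\begin{aligned}
\mathbb E\|\hat\mu-\mu\|^2&=\mathbb E\|\hat\mu\|^2-2\gamma\,\mathbb E\langle\hat\mu,Y\rangle+\gamma n\sigma_1^2\\
&\ge\gamma\,\mathbb E\|\hat\mu-Y\|^2\ \ge\ \gamma\sigma_1^2(1-\lambda)^2n .
\end{aligned}
$$
The last step uses (4.1) and the triangle inequality in $L^2$.

Since $A_s$ is homogeneous of degree two, (4.2) bounds the left side by $L\gamma\sigma_1^2D_s(X)+r\sigma_2^2$. Divide by $\gamma\sigma_1^2=\sigma_1^2-\sigma_2^2$. The second assertion follows by letting $\sigma_2\to0$. ∎

**Proof of Theorem 4.2.** *Upper bound.* If $\psi(s_2)>n/50$, use $\hat\mu=Y$, whose risk is $n\sigma^2\le2500\,\sigma^2\psi(s_2)^2/n$.

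Otherwise $n\ge50$, and we take $\delta=1$ and $\bar s=s_2$. The function $\psi$ is increasing on $[0,d]$, with $s+1\le\psi(s)$ and $\Delta(s)\le24\psi(s)$. The conditions of Corollary 3.2 therefore hold. By (3.4), the risk is at most
$$
A_s(\mu)+48\sigma^2\psi(s)+576\,\sigma^2\psi(s_2)^2/n .
$$
In both cases, conclude using $\psi(s)\ge\psi(s_1)$.

*Lower bound.* Write $s=s_2$ and suppose that the constant $C$ is achieved. If $C\psi(s_1)\le n$, Theorem 4.1 with $L=1$ and $\lambda^2=C\psi(s_1)/n$ gives
$$
n-D_s(X)\le2\sqrt{Cn\,\psi(s_1)}. \tag{A.2}
$$
If $C\psi(s_1)>n$, then (A.2) is trivial.

Take $s$ disjoint blocks of $N=\lfloor d/s\rfloor$ indices. Let $\mathcal B$ consist of the vectors with exactly one entry $\pm1$ in each block and zeros elsewhere. Differences of such vectors are $2s$-sparse. With independent standard normal $g_i$, the Sudakov–Fernique inequality gives
$$
\mathbb E\max_{\theta\in\mathcal B}\langle\xi,X\theta\rangle\ge\sqrt{\phi_-}\,s\,\mathbb E\max_{i\le N}|g_i|\ge c\sqrt{\phi_-}\,s\sqrt{\log(eN)} .
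$$
Also $\|X\theta\|^2\le\phi_+s$ on $\mathcal B$. Hence
$$
n-D_s(X)\ge\mathbb E\max_{\theta\in\mathcal B}\frac{\langle\xi,X\theta\rangle^2}{\|X\theta\|^2}\ge c'\,\frac{\phi_-}{\phi_+}\,\psi(s),
$$
with absolute constants $c,c'>0$. Combine this with (A.2). ∎

**Proof of Theorem 4.3.** We again use $s$ blocks of $N=\lfloor d/s\rfloor$ columns. In both parts, $s\log N\sim n\kappa_n$.

*(a)* We bound $D_s(X)$ by encoding $\xi$ one block at a time, as in sparse regression codes [22]. Start from $e_0=\xi$. In block $l$, choose the column $x$ maximizing $|\langle x,e_{l-1}\rangle|$. Obtain $e_l$ by subtracting from $e_{l-1}$ its projection on that column.

Block $l$ is independent of $e_{l-1}$, so
$$
\|e_{l-1}\|^2/\|e_l\|^2=1+M_l^2/W_l ,
$$
where $M_l$ is the largest absolute value of $N$ independent standard normal variables and $W_l\sim\chi^2_{n-1}$. Since $N\to\infty$ and $\log N=o(n)$,
$$
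\frac n{2\log N}\log(1+M_l^2/W_l)\to1\quad\text{in probability}.
$$
These variables are nonnegative and identically distributed. By Markov's inequality, the proportion of them below $1-\eta/8$ tends to zero in probability. With $x_n=(2-\eta/2)\kappa_n$, it follows that
$$
p(X):=\mathbb P\big(A_s(\xi)>e^{-x_n}\|\xi\|^2\ \big|\ X\big)\to0\quad\text{in probability}.
$$

The ratio $A_s(\xi)/\|\xi\|^2$ is at most one and is independent of $\|\xi\|$. Therefore
$$
D_s(X)/n\le e^{-x_n}+p(X)(1-e^{-x_n})\le\exp\{-x_n+p(X)(e^{x_n}-1)\}.
$$
As $x_n$ is bounded, this is at most $e^{-(2-\eta)\kappa_n}$ with probability tending to one. Apply Theorem 4.1.

*(b)* Fix a small $\varepsilon>0$ and define
$$
v_l=(1+a)\exp\{2l(1-2\varepsilon)(\log N)/n\},\qquad l=0,\dots,s.
$$
Choose a column $x_{J_l}$ uniformly from each block, independently. With an independent $\zeta\sim\mathcal N(0,I_n)$, put
$$
\mu=\sqrt a\,\zeta+\sum_{l=1}^s\sqrt{v_l-v_{l-1}}\ x_{J_l},\qquad Y=\mu+\xi .
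$$
Given $X$, the law of $Y$ is $\mathcal N(0,v_0I_n)$ convolved with the laws of the $s$ summands. Convolution does not increase total variation. Applying Lemma 5 to each block in turn gives
$$
\mathbb E\,d_{TV}\big(\operatorname{Law}(Y\mid X),\ \mathcal N(0,v_sI_n)\big)\le2sN^{-\varepsilon^2/4}\to0,
$$
because $s\le n$ and $\log N/\log n\to\infty$.

Unconditionally, $\mu\sim\mathcal N(0,(v_s-1)I_n)$, and $v_s\to(1+a)e^{2(1-2\varepsilon)\kappa}$. By Markov's inequality, there is a set of designs of probability tending to one on which the total variation above is $o(1)$ and the events
$$
\|\mu\|^2\ge n(v_s-1-o(1)),\qquad\|\zeta\|^2\le(1+\eta)n
$$
have conditional probability $1-o(1)$.

Fix such a design. Applying (4.1) with $\sigma^2=v_s$ shows that $\|\hat\mu(Y)\|^2\le\lambda_nn$ with conditional probability at least $1-\lambda_nv_s-o(1)$. Hence
$$
\mathbb E\big[\|\hat\mu-\mu\|^2\,\mathbf 1\{\|\zeta\|^2\le(1+\eta)n\}\ \big|\ X\big]\ge n(v_s-1-o(1)).
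$$
Since $A_s(\mu)\le a\|\zeta\|^2$, some $\mu$ with $A_s(\mu)\le(1+\eta)an$ has $R(\hat\mu)\ge v_s-o(1)$. Taking $\varepsilon$ small enough completes the proof. ∎

### A.3 Useful lemmas

The first lemma combines a version of max-flow min-cut duality [19] with Stein's identity [18].

**Lemma 1.** *Let $b\ge0$ be Borel, of at most linear growth, and satisfy (A.1). Then $\mathcal T(b,h)$ is nonempty. For each of its elements and each $\lambda\in[0,1]$,*
$$
\mathbb E\|\hat\mu_\lambda-\mu\|^2\le(1-\lambda)^2\,\mathbb E\,b(Y)^2+\{n-2(1-\lambda)h\}\sigma^2 .
$$

**Proof.** On $L^1(\mathbb R^n;\mathbb R^n)$, define
$$
P(F)=\inf_{q\in\mathcal Q}\Big\{\int\|F+b\nabla q\|-h\int q\Big\}.
$$
By (A.1) and the choice $q=0$, we have $|P(F)|\le\int\|F\|$. Since $\mathcal Q$ is a convex cone, $P$ is sublinear. The Hahn–Banach theorem gives a linear functional below $P$. It has norm at most one, so it equals $\int\langle Z,F\rangle$ for a Borel field with $\|Z\|\le1$.

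Taking $F=-b\nabla q$ gives $-\int\langle bZ,\nabla q\rangle\le-h\int q$. Thus $T=-bZ$ belongs to $\mathcal T(b,h)$.

Now take any $T\in\mathcal T(b,h)$. Apply $\operatorname{div}T\ge h$ to smooth truncations of the $\mathcal N(\mu,\sigma^2I_n)$ density. Dominated convergence gives $\mathbb E\langle T(Y),Y-\mu\rangle\ge h\sigma^2$. Expanding $\|Y-\mu-(1-\lambda)T(Y)\|^2$ proves the bound. ∎

The next proof uses the isoperimetric inequality $\mathcal H(\partial U)\ge n\omega_n^{1/n}|U|^{1-1/n}$ for bounded open sets $U$. Its first step is classical level-set analysis of a Newtonian potential; see [21, 5].

**Lemma 2.** *For $n\ge3$ and every $\pi$, the function $b_\pi$ has at most linear growth and satisfies (A.1) with $h=n-1$.*

**Proof.** Write $m=m_\pi$ and $b=b_\pi$. Suppose first that $\pi$ has finite support.

*Step 1: sublevel sets of $b$.* The function $b$ is continuous, vanishes at the atoms, is smooth elsewhere, and tends to infinity. For $r>0$, the set $F_r=\{b<r\}$ is bounded and open and contains all atoms. By Sard's theorem, its boundary is the smooth hypersurface $\{b=r\}$ for almost every $r$.

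Away from the atoms $m$ is harmonic, so Gauss's theorem gives $\int_{\{b=r\}}\|\nabla m\|\,\mathrm d\mathcal H=(n-2)n\omega_n$. Since $m=b^{2-n}$, this and the coarea formula yield
$$
\int_{\{b=r\}}\|\nabla b\|\,\mathrm d\mathcal H=n\omega_nr^{n-1},\qquad\int_{F_r}\|\nabla b\|^2=\omega_nr^n .
$$

Let $v(r)=|F_r|$. By coarea, $v'(r)\ge\int_{\{b=r\}}\|\nabla b\|^{-1}\mathrm d\mathcal H$ almost everywhere. Isoperimetry and the Cauchy–Schwarz inequality give
$$
n^2\omega_n^{2/n}v(r)^{2-2/n}\le\mathcal H(\partial F_r)^2\le n\omega_nr^{n-1}v'(r).
$$
The nondecreasing function $-(v/\omega_n)^{-(n-2)/n}$ therefore has derivative at least $(n-2)r^{1-n}$ almost everywhere. Integrating from $r$ to infinity gives $v(r)\le\omega_nr^n$. By coarea and Cauchy–Schwarz once more, for every $a>0$,
$$
\int_0^a\mathcal H(\partial F_r)\,\mathrm dr=\int_{F_a}\|\nabla b\|\le\omega_na^n. \tag{A.3}
$$

*Step 2: weighted isoperimetry.* Let $E$ be a bounded open set with smooth boundary, and write $|E|=\omega_na^n$. We have
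$$
\partial(E\cup F_r)\subset(\partial E\cap\{b\ge r\})\cup\partial F_r .
$$
Isoperimetry applied to $E\cup F_r$ gives
$$
n\omega_na^{n-1}\le\mathcal H(\partial E\cap\{b\ge r\})+\mathcal H(\partial F_r).
$$
Integrate over $0<r<a$ and use (A.3). The result is
$$
(n-1)|E|\le\int_{\partial E}b\,\mathrm d\mathcal H .
$$
Apply this to $E=\{q>t\}$ for almost every $t>0$ and integrate in $t$. The coarea formula gives (A.1).

*Step 3: general priors.* Choose $M$ with $\pi(\|z\|\le M)>1/2$, so that $b(y)\le2(\|y\|+M)$. Let $\pi_N$ be the empirical measures of an independent sample from $\pi$. By the strong law and Fubini's theorem, there is a realization for which $m_{\pi_N}\to m_\pi$ almost everywhere and $\pi_N(\|z\|\le M)\ge1/2$ for large $N$. The same linear bound then holds for $b_{\pi_N}$. Dominated convergence transfers (A.1) to $b_\pi$. ∎

A tube around a nonzero subspace has infinite volume, so this argument does not apply to $b_V$. We use mass transportation instead, following the approach to geometric inequalities in [16, 6].

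We need the following facts from [1, Sections 5.5 and 6.2]. Let $g_0,g_1$ be compactly supported probability densities and let $p\ge2$. Among maps sending $g_0$ to $g_1$, there is a map $S$ minimizing $\int\|S(y)-y\|^pg_0(y)\,\mathrm dy$. On a Borel set $G\subset\{g_0>0\}$ of full $g_0$-measure, it has three properties.

* **(T1)** For $y,y'\in G$,
$$
\|S(y)-y\|^p+\|S(y')-y'\|^p\le\|S(y')-y\|^p+\|S(y)-y'\|^p .
$$
* **(T2)** $S$ is approximately differentiable, and its derivative is diagonalizable with nonnegative eigenvalues.
* **(T3)** The determinant $J$ of this derivative satisfies $g_1(S(y))J(y)=g_0(y)$.

We also use the change-of-variables formula for injective, approximately differentiable maps.

**Lemma 3.** *Let $V_1,\dots,V_M$ have dimensions $k_j\le n-2$, and put $r_j=\operatorname{dist}(\cdot,V_j)$. Let $\nu_j>0$ with $\sum_j\nu_j\le1$. For $t>0$, define*
$$
\Theta_t=\max_j\big\{\nu_j(1+t/r_j)^{n-k_j-1}\big\}^{1/n}.
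$$
*Every nonnegative Lipschitz function $u$ with compact support disjoint from $\bigcup_jV_j$ satisfies*
$$
\frac nt\int u\,(\Theta_t-1)\le\int\|\nabla u\| .
$$

**Proof.** We may assume $u\not\equiv0$ and rescale it so that $g_0=u\Theta_t$ is a probability density.

*Step 1: a comparison transport.* The map $S_j(y)=y+t\nabla r_j(y)$ is a diffeomorphism from the complement of $V_j$ onto $\{r_j>t\}$. It moves each point by distance $t$, and its Jacobian is $J_j=(1+t/r_j)^{n-k_j-1}$.

Partition $\{u>0\}$ into Borel sets $B_j$ on which $\Theta_t^n=\nu_jJ_j$. Let $h_j$ be the density of the image of $g_0\mathbf 1_{B_j}$ under $S_j$, and let $g_1=\sum_jh_j$. All these densities are bounded and compactly supported. A change of variables and the log-sum inequality give
$$
\int g_0\log\frac{g_0}{\Theta_t^n}=\sum_j\int h_j\log\frac{h_j}{\nu_j}\ge\int g_1\log g_1. \tag{A.4}
$$

*Step 2: the optimal transport.* Let $S$ be the optimal map from $g_0$ to $g_1$ for the exponent $p$. Comparison with Step 1 gives
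$$
\int\|S(y)-y\|^pg_0(y)\,\mathrm dy\le t^p .
$$
By (T3), $\int g_1\log g_1=\int g_0\log(g_0/J)$. Hence (A.4) implies $\int g_0\log(J^{1/n}/\Theta_t)\ge0$. Jensen's inequality now gives
$$
\int uJ^{1/n}=\int g_0\,\frac{J^{1/n}}{\Theta_t}\ge1=\int u\,\Theta_t. \tag{A.5}
$$

*Step 3: interpolation.* For $0<\alpha<1$, put $S^\alpha(y)=(1-\alpha)y+\alpha S(y)$. This map is injective on $G$. Indeed, suppose $S^\alpha(y)=S^\alpha(y')$, and write $w=S(y)-y$ and $w'=S(y')-y'$. Then
$$
S(y')-y=(1-\alpha)w'+\alpha w,\qquad S(y)-y'=(1-\alpha)w+\alpha w'.
$$
Strict convexity and (T1) force $w=w'$, and hence $y=y'$.

By (T2), superadditivity of the geometric mean, and Bernoulli's inequality, the Jacobian of $S^\alpha$ is at least
$$
(1-\alpha+\alpha J^{1/n})^n\ge1+n\alpha(J^{1/n}-1).
$$
Changing variables gives $\int u\ge\int_G(u\circ S^\alpha)\{1+n\alpha(J^{1/n}-1)\}$. Equivalently,
$$
n\int_G(u\circ S^\alpha)J^{1/n}\le n\int_Gu\circ S^\alpha+\int_G\frac{u-u\circ S^\alpha}{\alpha}.
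$$
Let $\alpha\to0$, using Fatou's lemma on the left and dominated convergence on the right. With (A.5), we obtain
$$
n\int u\,(\Theta_t-1)\le\int_{\{u>0\}}\|\nabla u(y)\|\,\|S(y)-y\|\,\mathrm dy .
$$

*Step 4: letting $p\to\infty$.* The displacements are bounded uniformly in $p$, because both densities have compact support. For $t'>t$, the set $\{\|S(y)-y\|>t'\}$ has $g_0$-measure at most $(t/t')^p\to0$. The finite measure $\|\nabla u\|\mathbf 1_{\{u>0\}}\mathrm dy$ is absolutely continuous with respect to $g_0\,\mathrm dy$. The last integral therefore has upper limit at most $t'\int\|\nabla u\|$. Let $t'\downarrow t$. ∎

**Lemma 4.** *Let $V_j$, $k_j$ and $r_j$ be as in Lemma 3. Suppose that $\varepsilon\in(0,1]$ and $K_j\ge1$ satisfy*
$$
\sum_j(3/\varepsilon)^{k_j+1}\,e^{6K_j}\,K_j^{-(n-k_j-1)/(1+\varepsilon)}\le1. \tag{A.6}
$$
*Then $b=\min_jK_jr_j$ satisfies (A.1) with $h=n$.*

**Proof.** Take $\nu_j$ to be the $j$th term of (A.6). Consider a point where $b=K_jr_j>0$, and let $t=\ell b$ with $1/\varepsilon\le\ell\le2/\varepsilon$. The weighted arithmetic-geometric mean inequality gives
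$$
1+\ell K_j\ge(1+\ell)K_j^{\ell/(1+\ell)}\ge(1+\ell)K_j^{1/(1+\varepsilon)} .
$$
Since $1+\ell\le3/\varepsilon$, it follows that $\Theta_t^n\ge(1+\ell)^ne^{6K_j}$. Also, $\|\nabla b\|=K_j$ almost everywhere on $\{b=K_jr_j\}$. Thus, at almost every point,
$$
\frac nt(\Theta_t-1)\ge\frac{n+6\|\nabla b\|}{b}\qquad\text{whenever }1\le\frac{\varepsilon t}b\le2. \tag{A.7}
$$

Let $w(x)=(2-4|x-3/2|)_+$. This function is supported on $[1,2]$, with $\int w=1$ and $\int x|w'(x)|\,\mathrm dx=6$. For $q\in\mathcal Q$, put $u_t=q\,w(\varepsilon t/b)$, with $u_t=0$ where $b=0$. This function is Lipschitz, and its compact support avoids all the $V_j$. Lemma 3 and (A.7) give
$$
\int q\,w\Big(\frac{\varepsilon t}b\Big)\frac{n+6\|\nabla b\|}b
\le\int w\Big(\frac{\varepsilon t}b\Big)\|\nabla q\|+\int q\,\Big|w'\Big(\frac{\varepsilon t}b\Big)\Big|\frac{\varepsilon t\,\|\nabla b\|}{b^2}.
$$
Integrate with respect to $\varepsilon\,\mathrm dt$ on $(0,\infty)$ and substitute $x=\varepsilon t/b$. Tonelli's theorem yields
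$$
\int q\,(n+6\|\nabla b\|)\le\int b\,\|\nabla q\|+6\int q\,\|\nabla b\| .
$$
Cancelling the common finite term proves the lemma. ∎

The last lemma is a Gaussian form of the standard soft-covering bound [13].

**Lemma 5.** *Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_n)$ vectors and let $0<\varepsilon<1/2$. Suppose that $0<v<v'$ satisfy $I:=\frac n2\log(v'/v)=(1-2\varepsilon)\log N$. Then*
$$
\mathbb E\,d_{TV}\Big(\frac1N\sum_i\mathcal N(\sqrt{v'-v}\,x_i,\,vI_n),\ \mathcal N(0,v'I_n)\Big)\le2N^{-\varepsilon^2/4}.
$$

**Proof.** Draw $y\sim\mathcal N(0,v'I_n)$ independently. Let $W_i$ be the likelihood ratio at $y$ of the $i$th component with respect to this law. Given $y$, the $W_i$ are independent and identically distributed, with mean one. Truncating them at a level $B$ shows that, for $0<z<1$,
$$
\mathbb E\Big|\frac1N\sum_iW_i-1\Big|\le\sqrt{B/N}+2B^{-z}\,\mathbb EW_1^{1+z}.
$$

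Put $\varrho^2=1-v/v'$. Under the law tilted by $W_1$, diagonalizing the Gaussian quadratic form gives
$$
\log W_1=I+\frac\varrho2\sum_{k\le n}(U_k^2-\tilde U_k^2),
$$
with independent standard normal $U_k,\tilde U_k$. Hence
$$
\mathbb EW_1^{1+z}=e^{zI}(1-z^2\varrho^2)^{-n/2}\le e^{(z+z^2)I},
$$
where we used $1-z^2\varrho^2\ge(1-\varrho^2)^{z^2}$.

With $B=N^{1-\varepsilon}$ and $z=\varepsilon/2$, the expected absolute deviation is at most $N^{-\varepsilon/2}+2N^{-\varepsilon^2/4}$. The expected total variation is half of it. ∎

## References

1. Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
2. Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* 37.
3. Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.
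4. Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.
5. Colding, T. H. (2012). New monotonicity formulas for Ricci curvature and applications. I. *Acta Math.* 209.
6. Cordero-Erausquin, D., Nazaret, B. and Villani, C. (2004). A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. *Adv. Math.* 182.
7. Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72.
8. Derumigny, A. (2018). Improved bounds for Square-Root Lasso and Square-Root Slope. *Electron. J. Stat.* 12.
9. Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54.
10. George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14.
11. Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.* 14.
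12. Giraud, C. (2008). Mixing least-squares estimators when the variance is unknown. *Bernoulli* 14.
13. Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
14. Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.
15. Mai, T. T. (2024). Adaptive posterior concentration rates for sparse high-dimensional linear regression with random design and unknown error variance. arXiv preprint.
16. McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
17. Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
18. Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
19. Strang, G. (1983). Maximal flow through a domain. *Math. Program.* 26.
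20. Stucky, B. and van de Geer, S. (2017). Sharp oracle inequalities for square root regularization. *J. Mach. Learn. Res.* 18.
21. Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3.
22. Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60.
23. Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.
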